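# Approximating Bounded Multicovering Problems by Semidefinite Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted multicovering problem *ILP*(k, b), with n binary variables and m covering inequalities, each having at most k variables and a right-hand side of at least b. Let $f=k-b+1\ge2$. Randomized rounding of the linear relaxation, applied to this problem by Peleg, Schechtman and Wool, leads to ratios of about $f(1-m^{-1/f})$. We give randomized polynomial-time algorithms that go below this value for every $f\le\ln m$, once m is large.

If $f\le\ln m\le f\ln f$, the ratio drops by a further $\Omega((fm^{-1/f})^{1/3})$. For $f=\Theta(\ln m)$ in this range, this is an additive gain of $\Omega((\ln m)^{1/3})$. We also obtain the ratios $f(1-\Omega(\ln\ln n/\ln n))$ and $f(1-(2-o(1))\ln\ln m/\ln m)$, uniformly in k and b. Savings of this order were previously available for fixed or very slowly growing f. The main tool is a bound on Gaussian maxima that does not depend on the number of inequalities.

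**Key Words.** Multicover, Hypergraph vertex cover, Semidefinite programming, Gaussian processes, Approximation algorithms.

## 1. Introduction

### 1.1. *The Problem*

We are given weights $w_1,\dots,w_n\ge0$, sets $T_1,\dots,T_m\subseteq\{1,\dots,n\}$, and integers $b_i$ with $1\le b\le b_i\le|T_i|\le k$. The weighted *ILP*(k, b) problem is
$$\min\Big\{\sum_v w_vX_v\ :\ \sum_{v\in T_i}X_v\ge b_i\ \text{ for all } i,\quad X\in\{0,1\}^n\Big\}.$$
For $b=1$ this is Vertex Cover in hypergraphs with edges of size at most k, or equivalently Set Cover with frequency k. Throughout we put
$$f=k-b+1,\qquad \beta=m^{-1/f},\qquad \sigma=f\beta .$$
The case $f=1$ is trivial, so we assume $f\ge2$. None of k, b and f is assumed to be constant.

### 1.2. *Related Work*

For $b=1$ the greedy algorithm has ratio $1+\ln m$ [Chv], so bounds in terms of f matter mainly for f up to about $\ln m$. Hall and Hochbaum [HH] gave a k-approximation for general b.

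Peleg, Schechtman and Wool [PSW] noted that ratio f is attainable for unit weights. Their main theorem, for unit weights and under mild conditions on b, improves this to
$$\max\{f-1,\ f(1-(c/m)^{1/f})\}$$
for a small constant $c>0$.

Let $\Delta\le m$ be the largest number of inequalities containing one variable. For $b=1$, Saket and Sviridenko [SS] obtained the ratio $(f-1)(1-\Delta^{-1/(f-1)})+1$, along with a nearly matching integrality gap for $f=\Theta(\ln\Delta)$. As functions of m, neither this bound nor that of [PSW] is below $f-\sigma$. In terms of n, Krivelevich [Kri] obtained $f(1-c/n^{(f-1)/f})$ for uniform hypergraphs. For $b\ge2$ and unit weights there are refinements in [EMS] and [GESH], whose savings decay like $1/\Delta$ for given k and b.

Halperin [Hal] applied semidefinite programming to the case $b=1$, with f fixed or growing very slowly. He states the ratios
$$f-(1-o(1))\frac{f\ln\ln n}{\ln n}\qquad\text{and}\qquad f-(1-o(1))\frac{f(f-1)\ln\ln\Delta}{\ln\Delta}.$$
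For graphs, Karakostas [Kar] achieved $2-\Omega(1/\sqrt{\ln n})$.

For fixed f, the Unique Games Conjecture implies that every constant ratio below f is NP-hard [KR]. A proof of that conjecture is announced in [O]. We do not use it.

### 1.3. *New Results*

Theorem 5.3 gives three bounds on the ratio R. They allow arbitrary weights and arbitrary b, and hold for sufficiently large m (for the second, sufficiently large n). Here $c>0$ is an absolute constant.

1. If $f\le\ln m\le f\ln f$, then
$$R\le f-\sigma-c\,\sigma^{\theta},\qquad \theta=\max\Big\{\frac13,\ \frac12-\beta\ln\frac1\beta\Big\}.$$
For example, at $f=\lfloor\ln m\rfloor$ the ratio $(1-1/e)\ln m+O(1)$ improves to $(1-1/e)\ln m-\Omega((\ln m)^{1/3})$.
2. For all f and m, $R\le f(1-c\ln\ln n/\ln n)$.
3. For all f, $R\le f(1-(2-o(1))\ln\ln m/\ln m)$. For example, at $f\approx\sqrt{\ln m}$ the relative saving grows from about $e^{-\sqrt{\ln m}}$ to about $2\ln\ln m/\ln m$.

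The first and third bounds together improve on $f-\sigma$ for all $2\le f\le\ln m$. The advance over later work concerns growing f. For fixed f the last two bounds have the same order as Halperin's, and we claim no improvement over his stated constants or over [Kar].

The results rest on the following observation. On difficult instances, the relaxation covers each relevant edge exactly once with probability close to 1. Gaussian rounding succeeds if it can control the excess coverage of all these edges simultaneously. A union bound over the edges costs $\ln m$, which may be as large as $f\ln n$. However, when many vertices of an edge are chosen together, a small sample of the edge already reveals it. Theorem 4.1 uses this to reduce the cost to $O(\ln n)$.

## 2. Preliminaries

### 2.1. *Definitions and Notation*

An algorithm has *ratio* R if its output is always feasible and has expected weight at most R times the optimum. By Markov's inequality, the best of N runs is within a factor $(1+\delta)R$ of the optimum with probability at least $1-(1+\delta)^{-N}$. As usual, we ignore the exponentially small errors incurred in solving semidefinite programs and in sampling real random variables.

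We write $z_+=\max\{z,0\}$. The upper tail of the standard normal distribution is $\bar\Phi$. Entropy H and mutual information I use natural logarithms.

### 2.2. *Technical Lemmas*

Let g and $g'$ be standard Gaussian vectors, and let $u_1,\dots,u_M$ be vectors of norm at most $\tau$. We use four standard facts; see [BLM].

- **(G1)** For $B\ge1$, $\mathbb P(\langle g,u_1\rangle>\tau\sqrt{2\ln B})\le1/B$. Also, $\mathbb E\max_i\langle g,u_i\rangle\le\tau\sqrt{2\ln M}$.
- **(G2)** (Gaussian concentration.) The probability that $\max_i\langle g,u_i\rangle$ exceeds its mean by more than $\tau\sqrt{2h}$ is at most $e^{-h}$.
- **(G3)** (Sudakov–Fernique.) If $\|u_i-u_j\|\le\|u_i'-u_j'\|$ for all $i,j$, then $\mathbb E\max_i\langle g,u_i\rangle\le\mathbb E\max_i\langle g',u_i'\rangle$.
- **(G4)** If Y is a random variable with finitely many values, then $\mathbb E\|\mathbb E(g\mid Y)\|^2\le2I(g;Y)$.

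The last fact follows from the variational formula for relative entropy. A distribution with mean z has relative entropy at least $\langle z,z\rangle-\ln\mathbb Ee^{\langle z,g\rangle}=\|z\|^2/2$ with respect to the standard Gaussian.

The first lemma compares the function $(s-1)_+$ with what can be seen in random samples. Let $\mathcal R$ be the set of powers of two in $[2,f]$. Suppose that s elements of an f-element set are marked. For $r\in\mathcal R$, let $\psi_r(s)$ be the probability that a uniformly random r-subset contains at least two marked elements.

**LEMMA 2.1.** *For all $i,j,s\in\{0,\dots,f\}$,*
$$\big((i-1)_+-(j-1)_+\big)^2\le\sum_{r\in\mathcal R}\Big(\frac{32f}{r}\Big)^2\big(\psi_r(i)-\psi_r(j)\big)^2,\tag{1}$$
$$\sum_{r\in\mathcal R}\frac{f^2}{r}\,\psi_r(s)\le8f\,(s-1)_+ .\tag{2}$$

PROOF. All the functions involved vanish at 0 and 1. For (1) we may therefore assume $i>j\ge1$. Let r be the largest member of $\mathcal R$ with $ri\le f/2$, or let $r=2$ if there is none. In both cases $ri>f/4$.

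For $1\le s<i$, the difference $\psi_r(s+1)-\psi_r(s)$ is the probability that the sample contains the newly marked element and exactly one of the s old ones. Condition on the sample containing the new element and a given old one. It then avoids the other old ones with probability 1 if $r=2$, and with probability at least $1-sr/f\ge\frac12$ otherwise. Hence
$$\psi_r(s+1)-\psi_r(s)\ge\frac s2\cdot\frac{r(r-1)}{f(f-1)}\ge\frac{sr^2}{4f^2}.$$
Since $\sum_{s=j}^{i-1}s\ge i(i-j)/2$, we get
$$\psi_r(i)-\psi_r(j)\ge\frac{r^2i(i-j)}{8f^2}\ge\frac{r}{32f}(i-j).$$
Thus this one term already gives (1).

For (2), let $s\ge2$. A union bound over pairs gives $\psi_r(s)\le\min\{1,(rs/f)^2\}$. The terms with $r\le f/s$ are at most $rs^2$, and the others are at most $f^2/r$. Each of these two geometric series sums to at most $2fs$, and $4fs\le8f(s-1)$. □

The second lemma describes a family of selection probabilities for independent rounding. They never exceed those of linear scaling, and they are strictly smaller for variables above $1/f$.

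**LEMMA 2.2.** *Let $\ell\ge1$, $p=e^{-\ell}$, $\alpha=(1-p)/(1-p-p\ell)$ and $a=\min\{\alpha,2\}$. Let $\lambda$ be a random variable with $\mathbb P(\lambda\ge u)=(\ell/u)^\alpha$ for $u\ge\ell$, and put $P(y)=\mathbb E(1-pe^{-\lambda y})_+$. Then $1<a\le1+4p\ell$, $\mathbb E\lambda=(1-p)/p$, and*
$$P(y)\le(1-p)(1+y)\qquad\text{for }y\ge-1,\tag{3}$$
$$P(y)\le(1-p-\varepsilon^a/10)(1+y)\qquad\text{for }0<\varepsilon\le1,\ y\ge\varepsilon.\tag{4}$$

PROOF. We have $1-p-p\ell\ge1-2/e>\frac14$, which gives the bounds on a. For $u\ge\ell$ we have $\mathbb E(\lambda\mid\lambda\ge u)=u\alpha/(\alpha-1)=u(1-p)/(p\ell)$. Therefore
$$\mathbb E(p\lambda z\mid\lambda\ge\ell/z)=1-p\qquad\text{for }0<z\le1.\tag{5}$$
The case $z=1$ gives $\mathbb E\lambda$. Consequently
$$D(y):=(1-p)(1+y)-P(y)=\mathbb E\big[\min\{1,pe^{-\lambda y}\}-p+p\lambda y\big].$$

Let $y=-z$ with $0<z\le1$. On the event $\lambda<\ell/z$ the integrand is $p(e^{\lambda z}-1-\lambda z)\ge0$. On the complementary event it is $1-p-p\lambda z$, whose conditional mean is zero by (5). So $D(y)\ge0$.

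For $y\ge0$ we have $D(y)=p\,\mathbb E\chi(\lambda y)$, where $\chi(z)=e^{-z}-1+z\ge\frac13\min\{z,z^2\}$. This completes the proof of (3).

The event $\lambda\ge\ell/\varepsilon$ has probability $\varepsilon^\alpha$, and on it $\lambda\varepsilon\ge1$. By (5), $D(\varepsilon)\ge(1-p)\varepsilon^\alpha/3$. Jensen's inequality and $\mathbb E\lambda\ge1$ also give $D(\varepsilon)\ge p\chi(\varepsilon\mathbb E\lambda)\ge(1-p)\varepsilon^2/3$. Hence $D(\varepsilon)\ge\varepsilon^a/5$.

Finally, D is convex on $[0,\infty)$ with $D(0)=0$. So $D(y)/(1+y)$ is nondecreasing there, and (4) follows. □

## 3. Structural Properties

### 3.1. *Reduction to the Case b = 1*

The reduction to $b=1$ in [PSW] may multiply the number of inequalities by $\binom{k}{b-1}$. For ratios of at least $(f+1)/2$, the local-ratio method of Bar-Yehuda and Even [BE] avoids any increase.

**PROPOSITION 3.1.** *Let $R\ge(f+1)/2$. Suppose that weighted Vertex Cover can be approximated with ratio R in hypergraphs with at most n vertices and at most m edges, each of size at most f. Then weighted ILP(k, b) can be approximated with ratio R, with polynomial overhead.*

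PROOF. Start with $K=\varnothing$ and $w'=w$. Repeat the following step while some inequality has residual demand $d=b_i-|T_i\cap K|\ge2$. Put $U=T_i\setminus K$, subtract $\tau=\min_{v\in U}w'_v$ from $w'_v$ for all $v\in U$, and move into K an element of U whose residual weight is now zero. In each step
$$|U|\le f-1+d\le d(f+1)/2\le Rd.$$

At the end, take as edges the sets $T_i\setminus K$ of the inequalities with residual demand 1. They have size at most f. Let C be the approximate cover of these edges for the weights $w'$. Then $K\cup C$ is feasible. Summing over the steps,
$$w(K\cup C)\le\sum\tau|U|+w'(C).$$

An optimal solution O contains at least d elements of each U, so $w(O)\ge\sum\tau d+w'(O)$. It also meets all the edges, so $\mathbb E\,w'(C)\le R\,w'(O)$. Hence $\mathbb E\,w(K\cup C)\le R\,w(O)$. □

From now on we work with such a hypergraph, and n and m serve as upper bounds on its size. We may assume that there is at least one edge, that all weights are positive, and that every vertex lies in an edge. In particular there are at most $fm$ vertices.

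### 3.2. *The Semidefinite Relaxation*

We use a fragment of Lasserre's hierarchy [Las]. It has a vector $u_J$ for every set J contained in an edge, including $J=\varnothing$. For every pair of edges $E,E'$, possibly equal, it has a probability distribution $\mu_{E,E'}$ on those 0–1 assignments $(X_v)_{v\in E\cup E'}$ that put a 1 in each of the two edges. The constraints are
$$\langle u_J,u_{J'}\rangle=\mu_{E,E'}(X_v=1\text{ for all }v\in J\cup J')\qquad(J\subseteq E,\ J'\subseteq E').$$
We minimize $\sum_vw_vx_v$, where $x_v=\|u_{\{v\}}\|^2$. The size of the program is polynomial in $m2^f$. Every cover yields a feasible solution, so the optimum $C^*$ is at most the minimum weight of a cover. We fix an optimal solution.

Call a function *local* if it depends only on the variables of one edge. An example is $S_F=\sum_{v\in F}X_v$, for F contained in an edge. A local function has a unique multilinear expansion $\varphi=\sum_Jc_J\prod_{v\in J}X_v$. We define
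$$[\varphi]=\sum_Jc_Ju_J,\qquad\tilde{\mathbb E}\varphi=\langle[\varphi],[1]\rangle.$$
These do not depend on which edge is regarded as containing the variables of $\varphi$.

If $\varphi$ lives on E and $\varphi'$ on $E'$, then $\langle[\varphi],[\varphi']\rangle=\mathbb E_{\mu_{E,E'}}\varphi\varphi'$. In particular, $\tilde{\mathbb E}\varphi$ and $\tilde{\mathbb E}\varphi'$ are the expectations under $\mu_{E,E'}$, and
$$\|[\varphi]\|^2=\tilde{\mathbb E}\varphi^2,\qquad\|[\varphi]-[\varphi']\|^2=\mathbb E_{\mu_{E,E'}}(\varphi-\varphi')^2.\tag{6}$$
Also $\sum_{v\in E}x_v=\tilde{\mathbb E}S_E\ge1$ for every edge E.

Given a standard Gaussian vector g, we put
$$\xi(\varphi)=\langle g,[\varphi-\tilde{\mathbb E}\varphi]\rangle.$$
The vector on the right is the projection of $[\varphi]$ orthogonal to the unit vector $[1]$. Thus $\xi$ is linear on the functions of each edge and vanishes on constants. The variable $\xi(\varphi)$ is a centered normal with variance $\tilde{\mathbb E}\varphi^2-(\tilde{\mathbb E}\varphi)^2$.

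## 4. An Inequality Concerning Gaussian Maxima

Suppose that $\tilde{\mathbb E}|S_F-1|\le\eta$ for each of m sets F. The variance of $\xi(S_F)$ can be of order $f\eta$, so (G1) bounds the expected maximum by $O(\sqrt{f\eta\ln m})$. The next theorem replaces the number of sets by the number of vertices.

**THEOREM 4.1.** *Let A be a set of vertices with $|A|+1\le e^h$. Let $\mathcal F$ be a nonempty family of subsets of A, each contained in an edge, such that $\tilde{\mathbb E}|S_F-1|\le\eta$ for all $F\in\mathcal F$. Then*
$$\mathbb E\max_{F\in\mathcal F}\xi(S_F)\le130\sqrt{f\eta h}.$$

The proof combines three known ideas. The sampling is in the spirit of Maurey's empirical method. The bias of a maximizer is bounded by mutual information, as in [RZ]. The different sample sizes share one entropy budget, by the telescoping argument used for priority encoding in [ABE⁺].

PROOF. Projection does not increase distances. By (G3) it therefore suffices to bound $\mathbb E\max_F\langle g,[S_F-1]\rangle$. Write
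$$S_F-1=(S_F-1)_+-\mathbf 1_{\{S_F=0\}}.$$
We have $|\mathcal F|\le(|A|+1)^f\le e^{fh}$ and $\|[\mathbf 1_{\{S_F=0\}}]\|^2\le\eta$. By (G1), the second term contributes at most $\sqrt{2f\eta h}$.

For the first term, apply (1) with $i=S_F$ and $j=S_{F'}$, and take expectations under $\mu_{E,E'}$, where $F\subseteq E$ and $F'\subseteq E'$. By (6) and (G3),
$$\mathbb E\max_F\langle g,[(S_F-1)_+]\rangle\le32M,\qquad M=\mathbb E\max_F\sum_{r\in\mathcal R}\frac fr\,\langle g_r,[\psi_r(S_F)]\rangle,$$
where the $g_r$ are independent standard Gaussian vectors. It remains to show that $M\le4\sqrt{f\eta h}$.

Let F now denote the random maximizer, with ties broken by a fixed rule. Pad F with blanks to a list of length f, and permute the list uniformly at random. Let $Y_r$ be the sequence of its first r entries. Let $Z_r$ be the local function indicating that $X_v=1$ for at least two vertices v listed in $Y_r$.

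The vector $[Z_r]$ is determined by $Y_r$, and its average over the permutation is $[\psi_r(S_F)]$. Moreover $\mathbb E\|[Z_r]\|^2=\mathbb E\,\tilde{\mathbb E}\psi_r(S_F)$. Put $I_r=I(g_r;Y_r)$. By (G4) and two applications of the Cauchy–Schwarz inequality,
$$
\begin{aligned}
M&=\sum_r\frac fr\,\mathbb E\big\langle\mathbb E(g_r\mid Y_r),[Z_r]\big\rangle
\le\sum_r\frac fr\sqrt{2I_r\;\mathbb E\,\tilde{\mathbb E}\psi_r(S_F)}\\
&\le\Big(2\sum_r\frac{I_r}{r}\Big)^{1/2}\Big(\mathbb E\,\tilde{\mathbb E}\sum_r\frac{f^2}{r}\psi_r(S_F)\Big)^{1/2}.
\end{aligned}\tag{7}
$$
By (2), the last factor is at most $\sqrt{8f\eta}$.

We claim that $\sum_rI_r/r\le h$. Let $g_{<r}$ and $g_{\le r}$ denote the corresponding tuples of Gaussian vectors. Put $H_r=H(Y_r\mid g_{<r})/r$ for $r\in\mathcal R$, and $H_r=0$ for $r>f$. Since $g_r$ is independent of $g_{<r}$,
$$I_r\le I(g_r;Y_r\mid g_{<r})=rH_r-H(Y_r\mid g_{\le r}).$$
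If $2r\le f$, the two halves of $Y_{2r}$ have the same conditional law given $g_{\le r}$. Subadditivity of entropy then gives
$$2rH_{2r}=H(Y_{2r}\mid g_{\le r})\le2H(Y_r\mid g_{\le r}).$$
Hence $I_r/r\le H_r-H_{2r}$. This also holds when $2r>f$, since entropy is nonnegative.

The sum telescopes to $H_2$. Each entry of the list takes at most $|A|+1$ values, so $H_2\le h$, which proves the claim. Now (7) gives $M\le\sqrt{2h\cdot8f\eta}=4\sqrt{f\eta h}$. □

**COROLLARY 4.2.** *Under the same assumptions, with probability at least $1-e^{-h}$ we have $\xi(S_F)\ge-132\sqrt{f\eta h}$ for all $F\in\mathcal F$.*

PROOF. The variance of $\xi(S_F)$ is at most $\tilde{\mathbb E}(S_F-1)^2\le f\eta$. Apply Theorem 4.1 and (G2) with $-g$ in place of g. □

## 5. The Randomized Algorithms

### 5.1. *Introduction*

Put $s_v=fx_v$ and $y_v=s_v-1$. Then $\sum_vw_vs_v=fC^*$. A rounding that selects each vertex v with probability at most $\rho s_v$ therefore has expected weight at most $\rho fC^*$. Every edge E contains a vertex with $s_v\ge1$, and satisfies
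$$\sum_{v\in E}y_v\ge f-|E|.\tag{8}$$

Given a small $\varepsilon>0$, call v *low* if $s_v<\frac56$, *high* if $s_v>1+\varepsilon$, and *middle* otherwise. High vertices can be selected outright at ratio $f/(1+\varepsilon)$. The task is to omit some of the middle vertices. For this we use Gaussian threshold rounding, following [KMS] and [Hal].

### 5.2. *Gaussian Rounding*

Choose a set A of middle vertices and a number t with
$$t\ge\tfrac1{10},\qquad\varepsilon t\le\tfrac1{60}.\tag{9}$$
Note that $w(A)\le\frac65fC^*$. A vertex is *forced* if it is neither low nor in A. An edge is *critical* if it contains no forced vertex. Every critical edge meets A.

With $\kappa=f/\sqrt{f-1}$, define the random set
$$G=\{\text{forced vertices}\}\cup\{v\in A:\ y_v+10\varepsilon(t+\kappa\,\xi(X_v))\ge0\}.$$

**LEMMA 5.1.** *Assume (9). Let E be a critical edge and $F=E\cap A$. Then:*

1. *$\tilde{\mathbb E}(S_F-1)_+\le\varepsilon$ and $\tilde{\mathbb E}\mathbf 1_{\{S_F=0\}}\le\min\{6\varepsilon,36\varepsilon^2f\}$.*
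2. *If $\xi(S_F)\ge-t\sqrt{f-1}$, then G meets E.*

*Moreover, with $q=\bar\Phi(t+\frac15)$, every $v\in A$ satisfies*
$$\mathbb P(v\in G)\le(1-q+20\varepsilon t)\,s_v.\tag{10}$$

PROOF. Since E has no high vertex, $\tilde{\mathbb E}(S_F-1)_+\le\tilde{\mathbb E}(S_E-1)\le\varepsilon$. Let j be the number of low vertices in E. From $f\le\sum_{v\in E}s_v\le\frac56j+(1+\varepsilon)(f-j)$ we get $j\le6\varepsilon f$. Part 1 follows, because
$$\tilde{\mathbb E}\mathbf 1_{\{S_F=0\}}\le\tilde{\mathbb E}S_{E\setminus F}\le j/f\le j^2/f.$$

For part 2, put $z_v=y_v+10\varepsilon(t+\kappa\xi(X_v))$ for $v\in F$. For the low vertices of E put $z_v=y_v+10\varepsilon t$, which is negative by (9). By (8),
$$\sum_{v\in E}z_v\ge f-|E|+10\varepsilon t|E|-10\varepsilon tf=(f-|E|)(1-10\varepsilon t)\ge0.$$
So $z_v\ge0$ for some $v\in F$.

To prove (10), put $d=t+y_v/(10\varepsilon)$. The variance of $\kappa\xi(X_v)$ is $\tau^2=s_v(f-s_v)/(f-1)>0$, and $\mathbb P(v\notin G)=\bar\Phi(d/\tau)$. If $d<0$, then $\mathbb P(v\in G)\le\frac12\le(1-q)s_v$, since $q<0.4$ and $s_v\ge\frac56$.

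Suppose that $d\ge0$, which means $s_v\ge1-10\varepsilon t$. There are two cases.

- If $y_v\le0$, then $\tau^2\ge s_v$ and $d\le ts_v$, so $d/\tau\le t$.
- If $0<y_v\le\varepsilon$, then $\tau^2\ge1-\varepsilon^2$, so $d/\tau\le(t+\frac1{10})(1+\varepsilon)\le t+\frac15$.

In both cases $\mathbb P(v\in G)\le1-q\le(1-q)(1+20\varepsilon t)s_v$, which implies (10). □

Let GAUSS$(A,\varepsilon,t)$ be the procedure that outputs G if G is a cover, and $G\cup A$ otherwise. Its output is always a cover and contains no low vertex.

**PROPOSITION 5.2.** *Assume (9), $|A|+1\le e^h$ and $t\ge500\sqrt{\varepsilon h}$. Then* GAUSS *selects each $v\in A$ with probability at most*
$$\big(1-\bar\Phi(t+\tfrac15)+20\varepsilon t+\tfrac65e^{-h}\big)s_v.$$

PROOF. If there is no critical edge, then G is a cover. Otherwise, by part 1 of Lemma 5.1, Corollary 4.2 applies with $\eta=7\varepsilon$ to the sets $E\cap A$ with E critical. Since $f\le2(f-1)$,
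$$132\sqrt{7f\varepsilon h}\le500\sqrt{(f-1)\varepsilon h}\le t\sqrt{f-1}.$$
By part 2, G is a cover with probability at least $1-e^{-h}$. Now use (10) and $s_v\ge\frac56$. □

### 5.3. *The Main Results*

**THEOREM 5.3.** *There is an absolute constant $c>0$ such that weighted ILP(k, b), with $f=k-b+1\ge2$, has randomized polynomial-time algorithms with the following ratios. The exponent of the running time and the thresholds for m and n do not depend on k or b.*

1. *If m is sufficiently large and $f\le\ln m\le f\ln f$, then, with $\beta=m^{-1/f}$ and $\sigma=f\beta$,*
$$R\le f-\sigma-c\,\sigma^\theta,\qquad\theta=\max\Big\{\frac13,\ \frac12-\beta\ln\frac1\beta\Big\}.$$
2. *If n is sufficiently large, then*
$$R\le f\Big(1-c\,\frac{\ln\ln n}{\ln n}\Big).$$
3. *For every fixed $\delta\in(0,1)$, if $m\ge m_0(\delta)$, then*
$$R\le f\Big(1-(2-\delta)\frac{\ln\ln m}{\ln m}\Big).$$

REMARKS.

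- The range of part 1 is exactly the range in which $\beta\le1/e$ and $\sigma\ge1$. If in addition $f\le\ln m/(2\ln\ln\ln m)$, then $\sigma^\theta=(1-o(1))\sqrt\sigma$.
- If $\sigma<1$, then $\beta\le\ln\ln m/\ln m$. Indeed, either $f\le\ln m/\ln\ln m$ and $\beta\le1/\ln m$, or else $\beta<1/f<\ln\ln m/\ln m$. So part 3 improves on $f-\sigma$ in all the remaining cases with $f\le\ln m$.

All three ratios are at least $(f+1)/2$ once m, or n, is large. By Proposition 3.1 it suffices to prove them for hypergraphs. If $f>2\ln m+2$, the greedy algorithm has ratio below $f/2$, and we are done. Otherwise $2^f\le4m^2$, so the relaxation has polynomial size. We assume the latter from now on.

### 5.4. *The Bound in Terms of n*

PROOF OF PART 2. Put
$$h=\ln(n+1),\qquad t=\sqrt{\ln h},\qquad\varepsilon=\frac{\ln h}{500^2h}.$$
Run GAUSS with A the set of all middle vertices. For large n the assumptions of Proposition 5.2 hold.

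We have $\bar\Phi(t+\frac15)=h^{-1/2+o(1)}$, whereas $\varepsilon$ and $\varepsilon t$ are both $h^{-1+o(1)}$. So each middle vertex is selected with probability at most $s_v/(1+\varepsilon)$. This bound is trivial for high and low vertices. The expected weight is therefore at most $fC^*/(1+\varepsilon)$. □

### 5.5. *Combining Two Roundings*

Part 1 rests on a trade-off. There are few middle vertices of large weight, so Theorem 4.1 makes GAUSS effective on them. An edge containing a vertex of small weight is cheap to repair, so independent rounding can omit such vertices more often. We mix the two roundings so that every vertex gains.

PROOF OF PART 1. The assumption $\ln m\le f\ln f$ implies that $f\to\infty$ with m.

*Parameters.* Apply Lemma 2.2 with $\ell=\ln(mf)/f\ge1$, obtaining p, a and $\lambda$. Since $p=\beta f^{-1/f}$,
$$\beta/2\le p\le\beta\le1/e,\qquad fp\ge\sigma-\beta\ln f,\qquad p^f=\frac1{mf}.\tag{11}$$
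Put
$$\Gamma=\sigma^{1/(1+a)},\qquad h=\frac\Gamma p,\qquad\varepsilon=\frac1{5000^2h},\qquad\zeta=\frac{\Gamma}{2f},\qquad\gamma=\min\Big\{\frac{\varepsilon^a}{10},\frac\zeta2\Big\}.$$

We have $1/(1+a)\ge\frac13$, and also
$$\frac1{1+a}\ge\frac12-\frac{a-1}4\ge\frac12-p\ell\ge\frac12-\beta\ln\frac1\beta.$$
Hence $1\le\sigma^\theta\le\Gamma\le\sqrt f$, and $h\ge\sigma^{1/3}/\beta\ge f^{1/3}$.

Next, $p^{a-1}\ge\exp(-4\ell^2e^{-\ell})\ge e^{-3}$, so
$$h^{-a}=\frac{p^a\Gamma}{\sigma}=p^{a-1}\cdot\frac p\beta\cdot\frac\Gamma f\ge e^{-3}\zeta.$$
Since $a\le2$, there is an absolute constant $c_1>0$ with
$$\gamma\ge c_1\Gamma/f.\tag{12}$$

Call a middle vertex *cheap* if $w_v<e^{-h/2}C^*$. Let A be the set of the other middle vertices. For large m,
$$|A|\le\tfrac65fe^{h/2}\le e^h-1.$$
Put $p_v=pe^{h/(2f)}$ if v is cheap, and $p_v=p$ otherwise. The algorithm is given in Figure 1.

> With probability $\gamma/4$, run GAUSS$(A,\varepsilon,\frac1{10})$. Otherwise:
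>
> 1. Draw one value of $\lambda$.
> 2. Independently omit each vertex v with probability $\pi_v=\min\{1,p_ve^{-\lambda y_v}\}$. Select all the other vertices.
> 3. For every edge that was missed, add its lightest vertex.

**Fig. 1.** The algorithm for part 1.

*The cost of step 3.* Fix $\lambda\ge\ell$. By (8) and (11), an edge E with no cheap vertex is missed with probability at most
$$p^{|E|}e^{-\lambda(f-|E|)}\le p^f=\frac1{mf}.$$
Its lightest vertex weighs at most $\sum_{v\in E}w_vx_v\le C^*$.

An edge with a cheap vertex is missed with probability at most $e^{h/2}/(mf)$, and its lightest vertex weighs at most $e^{-h/2}C^*$. The expected cost of step 3 is thus at most $C^*/f$.

*The cost of step 2.* By (3), step 2 selects every v with probability at most $(1-p)s_v$. We claim that for high and cheap vertices the probability is at most $(1-p-\gamma)s_v$. For high vertices this is (4).

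Let v be cheap and put $\pi=\min\{1,pe^{-\lambda y_v}\}$. Since $p_v\ge p+\zeta$, we have $\pi_v\ge\min\{1,\pi+\zeta e^{-\lambda y_v}\}$.

- If $y_v\le0$, then $1-\pi_v\le(1-\pi-\zeta)_+\le(1-\zeta)(1-\pi)$. By (3), the selection probability is at most $(1-\zeta)(1-p)s_v$.
- If $0<y_v\le\varepsilon$, then $\pi+\zeta\le1$, so $\pi_v\ge\pi+\zeta(1-\lambda y_v)$. Here $\mathbb E\lambda y_v\le\varepsilon/p=1/(5000^2\Gamma)<0.1$. By (3), the selection probability is at most $(1-p)s_v-0.9\zeta$.

Both bounds are at most $(1-p-\zeta/2)s_v$, which proves the claim.

*The cost of* GAUSS. Proposition 5.2 applies with $t=\frac1{10}$. We have $\bar\Phi(0.3)>0.382$, $p<0.368$ and $h\to\infty$. So for large m each vertex of A is selected with probability at most $(1-p-0.01)s_v$. The same bound holds for low vertices, which are never selected. High and cheap vertices are selected with probability $1\le\frac65s_v\le(2-p)s_v$.

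*The mixture.* Leave step 3 aside for the moment. A high or cheap vertex is selected with probability at most
$$\Big(1-p-\gamma\big(1-\tfrac\gamma4\big)+\tfrac\gamma4\Big)s_v\le\big(1-p-\tfrac\gamma2\big)s_v.$$
Any other vertex is selected with probability at most $(1-p-\gamma/400)s_v$. Adding the cost of step 3 and using (11) and (12), we obtain
$$R\le f\Big(1-p-\frac\gamma{400}\Big)+\frac1f\le f-\sigma-\frac{c_1\Gamma}{400}+\beta\ln f+\frac1f .$$
Finally, $\beta\ln f\le\sigma^{1/3}f^{-1/3}\ln f=o(\Gamma)$ and $1/f=o(\Gamma)$. Since $\Gamma\ge\sigma^\theta$, part 1 follows. □

### 5.6. *The Bound in Terms of m*

Since the hypergraph has at most $fm$ vertices, the argument for part 2 already gives part 3 with a small constant in place of $2-\delta$. To reach $2-\delta$ we split the excess $S_F-1$ into a sum over pairs and a remainder. The pairs are controlled by counting vertices, and the remainder by counting edges. The split is chosen to satisfy the following inequality.

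**LEMMA 5.4.** *Let*
$$Q(s)=\frac{f-1}{2f}\binom s2+\Big(s-1-\frac1f\binom s2\Big)^2.$$
*Then $Q(0)=1$, and $Q(s)\le(f-1)(s-1)/2$ for $1\le s\le f$.*

PROOF. The value $Q(0)$ is immediate. For $s\ge1$ put $z=s/f$. Since $s-1\le(f-1)z$,
$$Q(s)\le(f-1)(s-1)\Big(\frac z4+z\big(1-\frac z2\big)^2\Big)=(f-1)(s-1)\Big(\frac12-\frac{(1-z)^2(2-z)}4\Big).\qquad\square$$

PROOF OF PART 3. Let $L=\ln m$, and put
$$\varepsilon=\Big(2-\frac\delta2\Big)\frac{\ln L}L,\qquad B=L^2,\qquad t^2=\varepsilon(1+144\varepsilon)\ln(B^2fm).$$
As $f\le2L+2$, we have $t^2=(2-\delta/2+o(1))\ln L$, and (9) holds for large m.

Let A be the set of all middle vertices, numbered $1,2,\dots$ in order of nonincreasing weight. Then $w_i\le w(A)/i$ and $|A|\le fm$. For a critical edge E, put
$$F=E\cap A,\qquad i_E=\max F,\qquad W_E=S_F-1-\frac1f\binom{S_F}2 .$$

Draw g and form G. Then add vertices to G by two rules.

- (a) Add $i\in A$ if some $j<i$ in A shares an edge with i and $\xi(X_iX_j)<-\|[X_iX_j]\|\sqrt{2\ln(Bi)}$.
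- (b) For each critical edge E, add $i_E$ if $\xi(W_E)<-\|[W_E]\|\sqrt{2\ln(Bfm/i_E)}$.

*Feasibility.* Consider a critical edge E to which neither rule adds a vertex. We have $S_F-1=\frac1f\sum X_iX_j+W_E$, where the sum is over the pairs in F. By the Cauchy–Schwarz inequality and (6),
$$\Big(\frac1f\sum\|[X_iX_j]\|\Big)^2\le\frac{f-1}{2f}\,\tilde{\mathbb E}\binom{S_F}2 .$$
A second application of Cauchy–Schwarz gives
$$
\begin{aligned}
-\xi(S_F)&\le\frac1f\sum\|[X_iX_j]\|\sqrt{2\ln(Bi_E)}+\|[W_E]\|\sqrt{2\ln(Bfm/i_E)}\\
&\le\sqrt{2\ln(B^2fm)\;\tilde{\mathbb E}Q(S_F)}.
\end{aligned}
$$
By Lemma 5.4 and part 1 of Lemma 5.1,
$$\tilde{\mathbb E}Q(S_F)\le\frac{f-1}2\varepsilon+36\varepsilon^2f\le\frac{f-1}2\,\varepsilon(1+144\varepsilon).$$
Hence $\xi(S_F)\ge-t\sqrt{f-1}$, and G meets E. Noncritical edges contain a forced vertex, so the output is always a cover.

*Cost.* By (G1), rule (a) adds each vertex with probability at most $1/B$. Rule (b) applies to E with probability at most $i_E/(Bfm)$, and it then costs at most $w(A)/i_E$. The two rules together add an expected weight of at most
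$$2w(A)/B=O(fC^*/L^2).$$

Next, $\bar\Phi(t+\frac15)=L^{-1+\delta/4+o(1)}$, while $\varepsilon$ and $\varepsilon t$ are $L^{-1+o(1)}$. By (10), for large m every vertex belongs to G with probability at most $s_v/(1+\varepsilon)$. Therefore
$$R\le\frac f{1+\varepsilon}+O\Big(\frac f{L^2}\Big)\le f\Big(1-(2-\delta)\frac{\ln L}L\Big).$$
This completes the proof of Theorem 5.3. □

### 5.7. *Final Remarks*

1. Our ratios are measured against the semidefinite optimum, and part 2 cannot hold against the linear one. The complete f-uniform hypergraph on n vertices has linear integrality gap $f(1-(f-1)/n)$.

2. We have no lower bound matching the additional term in part 1. In particular, we do not know whether $\theta$ can be taken to be $\frac12$ throughout its range.

3. For fixed $f\ge3$, we do not know whether a saving of larger order than $\ln\ln m/\ln m$ is possible in polynomial time.
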